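\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\def\PP{\mathbb{P}}
\def\E{\mathbb{E}}
\def\tP{\widetilde{\mathbb{P}}}
\def\tE{\widetilde{\mathbb{E}}}
\def\X{\mathbf{X}}
\def\x{\mathbf{x}}
\def\Fs{\mathcal{F}_\sigma}
\def\eps{\varepsilon}
\def\bPhi{\overline{\Phi}}

\title{Mean Bounds from a Variance Bound:\\ The Gaussian Quantile Is Attainable at High Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that all we know about a distribution is that its variance is at most $\sigma^2$. For an i.i.d.\ sample of size $n$, the Gaussian interval has half-width $\sigma z/\sqrt n$, where $z$ is the $1-\alpha/2$ normal quantile, but its coverage is not guaranteed. Catoni's interval has a guarantee, and pays for it with $\sqrt{2\ln(2/\alpha)}$ in place of $z$. We show that at high confidence this payment is unnecessary. There is an absolute constant $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $n>z^2$, an explicit randomized interval of half-width $\sigma z/\sqrt{n-z^2}$ has guaranteed coverage. No fixed half-width below $\sigma z/\sqrt n$ is possible. We do not compute $\alpha_0$, and the proof does not reach conventional levels.

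For every $\alpha$, we also give an upper confidence bound that adapts to the true variance and has guaranteed coverage. Under a logarithmic strengthening of finite variance, its distance from the sample mean has the smallest possible leading constant, which we identify. At two-sided confidence $95\%$, this constant is at most $1.96\sigma$.
\end{abstract}

\section{Introduction}

We study confidence intervals for the mean $\mu$ of an unknown distribution $F$, computed from an i.i.d.\ sample $\X=(X_1,\dots,X_n)$ with sample mean $\bar X_n$. Following Phan, Thomas and Learned-Miller \cite{PTL}, an interval or an upper confidence bound (UCB) has \emph{guaranteed coverage} on a class of distributions if it misses $\mu$ with probability at most $\alpha$ for each member of the class, at the sample size actually used.

Some restriction on the class is unavoidable \cite{BS}. Phan et al.\ name three candidates: finite variance, sub-Gaussianity and a known support. They work with the last. We take up the first, and let
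\[
\Fs=\{F:\operatorname{Var}_F(X)\le\sigma^2\},\qquad \sigma>0\text{ known}.
\]
Their motivating question is how much width one must add to a Gaussian interval to obtain a guarantee. Write $\Phi$ for the normal CDF, $\bPhi=1-\Phi$, and $z=\bPhi^{-1}(\alpha/2)$.

On $\Fs$, a large sample does not rescue the interval $\bar X_n\pm\sigma z/\sqrt n$. Let $X$ equal $\pm2\sigma\sqrt n$ with probability $1/(8n)$ each, and $0$ otherwise. The $95\%$ interval misses the mean whenever exactly one observation is nonzero, an event whose probability tends to $e^{-1/4}/4>0.19$. Our first result says that, at high confidence, the fault lies with the center of this interval and not with its width.

\textbf{Intervals of fixed width.} Let $r_n(\alpha)$ be the infimum of the half-widths of fixed-width intervals, possibly randomized, with guaranteed coverage on $\Fs$. Theorems~\ref{thm:main} and~\ref{thm:gauss} give an absolute constant $\alpha_0>0$ such that
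\begin{equation}\label{eq:sandwich}
\frac{\sigma z}{\sqrt n}\le r_n(\alpha)\le\frac{\sigma z}{\sqrt{n-z^2}}
\qquad\text{for all }\alpha\le\alpha_0\text{ and }n>z^2 .
\end{equation}
Thus $\sqrt n\,r_n(\alpha)\to\sigma z$ at each \emph{fixed} level $\alpha\le\alpha_0$: among all distributions in $\Fs$, the Gaussian is asymptotically least favorable. To our knowledge, this limit was not previously known for any $\alpha$. The constant $\alpha_0$ produced by our proof is extremely small. Whether \eqref{eq:sandwich} holds at $\alpha=0.05$ remains open.

\textbf{Bounds that adapt to the variance.} Our second result holds at every level $\alpha\in(0,1)$. If the true variance is $\tau^2\in(0,\sigma^2]$, the best UCB with guaranteed coverage on $\Fs$ lies asymptotically at $\bar X_n+c_\alpha(\tau)/\sqrt n$, where
\begin{equation}\label{eq:c}
c_\alpha(\tau)=\max_{0\le\ell<\ln(1/\alpha)}\Big\{\tau\,\bPhi^{-1}(\alpha e^{\ell})+\sqrt{\ell(\sigma^2-\tau^2)}\Big\}.
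\end{equation}
No smaller constant is possible at any such $F$ (Theorem~\ref{thm:lower}). One explicit bound attains $c_\alpha(\tau)$ at all such $F$ with $\E[X^2\ln^2(2+|X|)]<\infty$. Each remaining $F$ is covered by a suitable choice of one tuning sequence (Theorem~\ref{thm:width}).

\subsection{Guaranteed coverage under a variance bound}

\textbf{Catoni's interval.} The closest earlier result is due to Catoni \cite{Catoni}. For $n>2\ln(2/\alpha)$, his M-estimator gives guaranteed coverage on $\Fs$ with half-width
\begin{equation}\label{eq:catoni}
\sigma\sqrt{\frac{2\ln(2/\alpha)}{n-2\ln(2/\alpha)}} .
\end{equation}
He compares this with the Gaussian lower bound. The upper bound in \eqref{eq:sandwich} is the same formula with $z^2$ in place of $2\ln(2/\alpha)$.

\textbf{Sharp exponents.} Devroye et al.\ \cite{DLLO} determine when sub-Gaussian deviations are achievable. Lee and Valiant \cite{LV} obtain the leading constant of \eqref{eq:catoni} without knowing $\sigma$, up to a factor that tends to one as $\alpha\to0$ and $\ln(1/\alpha)/n\to0$. Optimal exponential rates for moment classes are studied in \cite{PZ}, and optimal widths as $\alpha\to0$ in \cite{DBJ}. Results on this scale do not distinguish $z^2$ from $2\ln(2/\alpha)$.

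\subsection{Guaranteed coverage under stronger assumptions}

\textbf{Known support.} Phan et al.\ \cite{PTL} build a family of bounds from the \emph{induced mean} of a sample, and one of them dominates Anderson's bound \cite{Anderson}. The validity of the related bound of Gaffke \cite{Gaffke,LMT} was proved by Vlassis and Thomas \cite{VT}. The limiting half-width $\tau z/\sqrt n$ is attained by Romano and Wolf \cite{RW}, by Austern and Mackey \cite{AM}, and by Gaffke's interval \cite{Ming}.

\textbf{Higher moments.} Ramdas and Martinez-Taboada \cite{RM} attain the endpoints $\bar X_n\pm\tau z/\sqrt n$ for unbounded data, given a bound on a central moment of order $p>2$. Formula \eqref{eq:c} settles the boundary case $p=2$, and shows that those endpoints are unattainable there when $\tau<\sigma$.

\subsection{Techniques taken from earlier work}

Our estimator modifies Catoni's, starting from the cubic influence function of Catoni and Giulini \cite{CG}. We use Cram\'er's exponential tilting, which also underlies the recovery of the factor of order $1/z$ missing from Hoeffding's inequality \cite{Talagrand}. Smoothing by a kernel whose Fourier transform has compact support goes back to Berry and Esseen; see \cite{Petrov}. Randomizing an interval to remove lattice effects goes back to Stevens \cite{Stevens}. Section~\ref{sec:adaptive} uses the theorem of \cite{VT} and treats a nuisance parameter in the manner of Berger and Boos \cite{BB}.

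\section{A Fixed-Width Confidence Interval}\label{sec:fixed}

Let $L=z^2$, and suppose $n>L\ge3$. Put
\[
\delta=\frac Ln,\qquad t=\frac{\sigma z}{\sqrt{n-z^2}}=\sigma\sqrt{\frac{\delta}{1-\delta}},\qquad
\lambda=\frac{\sqrt{\delta(1-\delta)}}{\sigma},\qquad \beta=\frac1{6L}.
\]

\textbf{The influence function.} Let $\psi_0(w)=w-w^3/6$ for $|w|\le\sqrt2$, extended by the constants $\pm2\sqrt2/3$ outside this range. Define
\[
\psi=\psi_0+\beta\psi_0^3 .
\]
This function is odd and nondecreasing, and $|\psi|\le1$. It is $1$-Lipschitz, since $\psi'\le(1-w^2/2)(1+w^2/2)$ for $|w|\le\sqrt2$.

\textbf{The noise.} Let $\xi$ be independent of $\X$, with density $\frac3{8\pi}\big(\frac{\sin(y/4)}{y/4}\big)^4$. It is symmetric, has variance $12$, and its characteristic function vanishes outside $(-1,1)$. With $k=\lfloor n/4\rfloor$, define $A\ge0$ and $N$ by
\[
A^2=\frac8L\sum_{j=1}^k\min\{\lambda|X_{2j}-X_{2j-1}|,\,2\}^4,\qquad N=A\xi\,\mathbf 1\{|A\xi|\le1\}.
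\]

\begin{definition}[Fixed-width interval]
Let $\hat\mu$ be the midpoint of the set of solutions $\theta$ of
\begin{equation}\label{eq:est}
\sum_{i=1}^n\psi\big(\lambda(X_i-\theta)\big)+N=0 .
\end{equation}
The confidence interval is $[\hat\mu-t,\hat\mu+t]$.
\end{definition}

The left side of \eqref{eq:est} is continuous and nonincreasing in $\theta$, and its two limits have opposite signs. So the solutions form a nonempty compact interval.

\subsection{Guaranteed Coverage}

Fix $F\in\Fs$. Put
\[
w_i=\lambda(X_i-\mu-t),\qquad x_i=\psi(w_i),\qquad W=\sum_{i=1}^n x_i ,
\]
and write $(w,x)$ for a generic pair $(w_i,x_i)$. Then
\begin{equation}\label{eq:null}
\E w=-\delta,\qquad \E w^2\le\delta,\qquad \{\hat\mu>\mu+t\}\subseteq\{W+N\ge0\}.
\end{equation}
Our goal is the inequality $\PP(W+N\ge0)\le\bPhi(z)$.

In this section $C$ and $c$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute. We assume throughout that $L$ exceeds a sufficiently large absolute constant.

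\subsubsection{Preview of proof}

The Chernoff bound for $W$ is about $e^{-L/2}$, while the target $\bPhi(z)$ is smaller by a factor of order $z$. We measure the departure of $F$ from the Gaussian case by one number $\eps$, which combines unused variance and a truncated fourth moment. The Chernoff bound turns out to improve by a factor $e^{-c\eps}$. This finishes the proof when $\eps$ is large.

When $\eps$ is small we tilt the distribution and expand. Two errors of order $\sqrt{\eps/L}$ appear, and either could outweigh the gain $c\eps$. The first comes from skewness. It cancels exactly for our choice of $\beta$. The second arises if $W$ is concentrated near a lattice. The noise removes it, because $A$ is at least as large as a typical spacing of the lattice. The remaining errors are $O(\eps/\sqrt L)$, which the gain absorbs once $L$ is large.

\subsubsection{Main Result}

Let $\omega(w)=\min\{w^2,w^4\}$.

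\begin{lemma}\label{lem:psi}
For every real $w$, with $x=\psi(w)$ and $\omega=\omega(w)$,
\begin{gather}
x=w-(\tfrac16-\beta)x^3+O(\omega),\qquad x^2=w^2+O(\omega),\qquad x^4\le\omega,\label{eq:taylor}\\
e^x\le1+w+\tfrac12w^2+\beta x^3-c\,\omega .\label{eq:gain}
\end{gather}
\end{lemma}

\begin{proof}
For $|w|\le1$, \eqref{eq:taylor} follows from Taylor expansion. For $|w|>1$ it follows from $|x|\le1$ and $\omega=w^2$.

Let $p(w)=1+w+w^2/2$. The derivative of $\ln p(w)-w+w^3/6$ is $w^3(2+w)/(4p(w))$, which has the sign of $w$ on $[-\sqrt2,\sqrt2]$. Outside this interval, $\psi_0$ is constant on each side and $p$ increases with $|w|$. Hence $p(w)-e^{\psi_0(w)}>0$ for $w\ne0$. This difference is asymptotic to $w^4/8$ at zero and to $w^2/2$ at infinity, so it is at least $2c\,\omega$. Finally, $e^x=e^{\psi_0(w)}+\beta x^3+O(\beta\omega)$, and $\beta$ is small.
\end{proof}

Define
\[
d=L-n\E w^2\ge0,\qquad \eps=d+n\E\,\omega(w),\qquad m_3=n\E x^3,\qquad M=\E e^x .
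\]

\begin{lemma}\label{lem:chernoff}
We have $L\delta\le2\eps$, $|m_3|\le\sqrt{L\eps}$, and
\[
M^n\le\exp\{-L/2+\beta m_3-c\eps\}.
\]
\end{lemma}

\begin{proof}
Since $\delta<1$, we have $\omega(w)\ge\delta w^2-\delta^2/4$ for all $w$. Therefore
\[
\eps\ge d+\delta(L-d)-L\delta/4\ge3L\delta/4 .
\]
By Cauchy--Schwarz, $m_3^2\le n\E x^2\cdot n\E x^4\le L\eps$. By \eqref{eq:null} and \eqref{eq:gain},
\[
n\ln M\le n(M-1)\le-L+\frac{L-d}2+\beta m_3-c\,n\E\,\omega(w).\qedhere
\]
\end{proof}

Under a new law $\tP$, let the observations be i.i.d.\ with density $e^x/M$ relative to $F$, and leave the law of $\xi$ unchanged. With $g(s)=e^{-s}\mathbf 1\{s\ge0\}$,
\begin{equation}\label{eq:tilt}
\PP(W+N\ge0)=M^n I,\qquad I=\tE\big[e^Ng(W+N)\big].
\end{equation}
Let $q_1,q_2,q_3$ be the first three cumulants of $W$ under $\tP$, and let $f(u)=\tE e^{iux}$.

\textbf{The next four lemmas assume $\eps\le\ln^2L$.} In this case $\delta\le2\eps/L$ is small and $n=L/\delta$ is large.

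\begin{lemma}\label{lem:cumulants}
We have $n\tE x^4=O(\eps)$ and
\[
q_1=(\tfrac13+\beta)m_3+O(\eps),\qquad q_2=L+m_3+O(\eps),\qquad q_3=m_3+O(\eps).
\]
In particular, $|q_1|+|q_2-L|+|q_3|\le C\sqrt{L\eps}$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $n\E x=-L-(\frac16-\beta)m_3+O(\eps)$ and $n\E x^2=L+O(\eps)$. Expanding $e^x$ gives
\begin{align*}
n\E[xe^x]&=(\tfrac13+\beta)m_3+O(\eps), & n\E[x^2e^x]&=L+m_3+O(\eps),\\
n\E[x^3e^x]&=m_3+O(\eps), & n\E[x^4e^x]&=O(\eps).
\end{align*}
All four quantities are $O(L)$. Since $|e^x-1-w|\le Cw^2$, we have $M=1+O(\delta)$. Dividing by $M$ therefore changes each quantity by $O(L\delta)=O(\eps)$. Also $\tE x=O(\delta)$, so passing from moments to cumulants makes a further change of $O(L\delta)$.
\end{proof}

The following lemma compares the noise scale $A$ with the range of frequencies on which $f^n$ decays.

\begin{lemma}\label{lem:scale}
There is a deterministic number $a_*>0$ such that
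\begin{gather}
|f(u)|\le e^{-c\delta u^2}\quad\text{for }|u|\le1/a_*,\label{eq:decay}\\
a_*^2\le C\eps/L,\qquad \tE A^2\le C\eps/L,\qquad \tP(A<a_*)\le C\eps/L^2 .\label{eq:scale}
\end{gather}
\end{lemma}

\begin{proof}
Let $y_j=x_{2j}-x_{2j-1}$ and $y=y_1$. Then $n\tE y^2=2q_2$ and $n\tE y^4\le C\eps$. Let $a_*$ be a median of $|y|$ under the law reweighted by $y^2$, so that
\[
n\tE[y^2;|y|\le a_*]\ge q_2,\qquad n\tE[y^2;|y|\ge a_*]\ge q_2 .
\]
The second inequality gives $a_*^2q_2\le n\tE y^4$, which proves the bound on $a_*$. Since $1-\cos v\ge v^2/3$ for $|v|\le1$, the first gives
\[
|f(u)|^2=\tE\cos(uy)\le1-\frac{u^2q_2}{3n}\qquad(|u|\le1/a_*),
\]
which proves \eqref{eq:decay}.

Each term in the sum defining $A^2$ is at most $C\{\omega(w_{2j})+\omega(w_{2j-1})\}$, and $e^x/M\le e^2$. Hence $\tE A^2\le C\eps/L$.

Because $\psi$ is $1$-Lipschitz and $|\psi|\le1$,
\[
A^2\ge\frac8L\sum_{j\le k}y_j^4\ge\frac{8a_*^2}{L}\,S,\qquad S=\sum_{j\le k}y_j^2\,\mathbf 1\{|y_j|\ge a_*\}.
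\]
The sum $S$ has mean at least $kq_2/n\ge L/5$ and variance at most $C\eps$. By Chebyshev's inequality, $\tP(S<L/8)\le C\eps/L^2$.
\end{proof}

For a standard normal variable $Z$, define
\begin{equation}\label{eq:H}
H(p,v)=\E\,g(p+\sqrt v\,Z)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{iup-vu^2/2}}{1+iu}\,du .
\end{equation}

\begin{lemma}\label{lem:expand}
$I=H(q_1,q_2)+\frac{q_3}6\,\partial_p^3H(q_1,q_2)+O(\eps L^{-3/2})$.
\end{lemma}

\begin{proof}
Write $W=W_1+W_2$, where $W_1$ is the sum of the first $2k$ terms. Then $W_2$ has at least $n/2$ terms and is independent of $(W_1,A,\xi)$.

Esseen's concentration inequality \cite{Petrov} states that any random variable $V$ satisfies $\sup_s\PP(s\le V\le s+1)\le C\int_{-1}^1|\E e^{iuV}|\,du$. Since $a_*\le1$, we may use \eqref{eq:decay} in this integral. Summing over unit intervals gives
\begin{equation}\label{eq:conc}
\sup_s\tE\,g(W_2+s)\le CL^{-1/2}.
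\end{equation}

\emph{Step 1: replace the noise.} Let $a=\max\{A,a_*\}$ and
\[
R=e^Ng(W+N)-(1+a\xi)\,g(W+a\xi).
\]
On $\{A\ge a_*\}$, consider separately $|a\xi|\le1$ and $|a\xi|>1$. In both cases,
\[
|R|\le2a^2\xi^2\{g(W)+g(W+a\xi)\}.
\]
On $\{A<a_*\}$ we have $|R|\le e\,g(W+N)+(1+|\xi|)g(W+a\xi)$. Integrate over $W_2$ first. By \eqref{eq:conc} and \eqref{eq:scale},
\[
\tE|R|\le CL^{-1/2}\{\tE a^2+\tP(A<a_*)\}\le C\eps L^{-3/2}.
\]

\emph{Step 2: pass to low frequencies.} For fixed $a$, the function $s\mapsto\E_\xi[(1+a\xi)g(s+a\xi)]$ is continuous and integrable. Its Fourier transform is $\chi_a(u)/(1+iu)$, where
\[
\chi_a(u)=\E_\xi[(1+a\xi)e^{iua\xi}].
\]
The characteristic function of $\xi$ and its derivative vanish outside $(-1,1)$. So $\chi_a(u)=0$ for $|u|\ge1/a$, and in particular for $|u|\ge1/a_*$. Fourier inversion gives
\[
\tE[(1+a\xi)g(W+a\xi)]=\frac1{2\pi}\int_{|u|\le1/a_*}\tE\big[\chi_a(u)e^{iuW_1}\big]\frac{f(u)^{n-2k}}{1+iu}\,du .
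\]
As $\E\xi=0$ and $\E\xi^2=12$, we have $|\chi_a(u)-1|\le12a^2(u^2+|u|)$. Replacing $\chi_a$ by $1$ therefore costs at most
\[
C\,\tE a^2\int(u^2+|u|)e^{-cLu^2}du\le C\eps L^{-2}.
\]
We have shown that
\begin{equation}\label{eq:low}
I=\frac1{2\pi}\int_{|u|\le1/a_*}\frac{f(u)^n}{1+iu}\,du+O(\eps L^{-3/2}).
\end{equation}

\emph{Step 3: expand.} Let $f_0(u)=e^{-iuq_1/n}f(u)$ and $\gamma(u)=e^{-q_2u^2/(2n)}$. Taylor's theorem, Lemma~\ref{lem:cumulants} and $n\delta^2\le2\eps$ give
\[
n(f_0-\gamma)=\tfrac16q_3(iu)^3+O(\eps u^4).
\]
We also have
\[
|f_0^n-\gamma^n-n(f_0-\gamma)\gamma^{n-1}|\le n^2|f_0-\gamma|^2\max\{|f_0|,\gamma\}^{n-2},
\]
and $0\le1-\gamma\le C\delta u^2$. So for $|u|\le1/a_*$,
\[
\big|f_0^n-\gamma^n\big(1+\tfrac16q_3(iu)^3\big)\big|
\le Ce^{-cLu^2}\big(\eps u^4+L\eps u^6+\eps^2u^8+\delta\sqrt{L\eps}\,|u|^5\big).
\]
The integral of the right side is $O(\eps L^{-5/2})$. Thus in \eqref{eq:low} we may replace $f(u)^n$ by $e^{iuq_1-q_2u^2/2}(1+\frac16q_3(iu)^3)$. Extending the resulting integral to all of $\mathbb R$ costs at most
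\[
C\int a_*^2u^2(1+|q_3||u|^3)e^{-cLu^2}du\le C\eps L^{-5/2}.
\]
The lemma now follows from \eqref{eq:H}.
\end{proof}

The next lemma shows that skewness enters $I$ with the opposite coefficient to the one in Lemma~\ref{lem:chernoff}.

\begin{lemma}\label{lem:cancel}
$I\le e^{L/2}\,\bPhi(z)\,\big(1-\beta m_3+C\eps L^{-1/2}\big)$.
\end{lemma}

\begin{proof}
Let $H_j=\partial_p^jH(0,L)$, let $\varphi_v$ be the $N(0,v)$ density, and let $\varphi_0=\varphi_L(0)$. Direct integration gives $H_0=e^{L/2}\bPhi(z)$. Integration by parts gives $\partial_pH=-H+\varphi_v(p)$, and hence
\begin{equation}\label{eq:Hj}
H_1=\varphi_0-H_0,\qquad H_2=-H_1,\qquad H_3=H_1-\varphi_0/L .
\end{equation}
The usual bounds on Mills' ratio give $1\le\varphi_0/H_0\le1+1/L$. Thus $H_0$ is of order $L^{-1/2}$, and $0\le H_1\le H_0/L$.

From \eqref{eq:H}, $\partial_vH=\frac12\partial_p^2H$. Also, for $v\in[L/2,2L]$ and $j\le5$, we have $|\partial_p^jH|\le CL^{-(j+1)/2}$. The mean value theorem and Lemma~\ref{lem:cumulants} then give
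\begin{align*}
H(q_1,q_2)&=H(q_1,L)+\tfrac12m_3H_2+O(\eps/L),\\
\tfrac16q_3\,\partial_p^3H(q_1,q_2)&=\tfrac16m_3H_3+O(\eps L^{-3/2}).
\end{align*}
The function $H(\cdot,L)$ is a convolution of log-concave functions, so it is log-concave. Since $|q_1|H_1/H_0\le C\sqrt{\eps/L}\le1$,
\[
H(q_1,L)\le H_0\,e^{q_1H_1/H_0}\le H_0+(\tfrac13+\beta)m_3H_1+C\eps H_0/L .
\]
Add these three estimates. By \eqref{eq:Hj} and $\beta=1/(6L)$, the coefficient of $m_3$ is
\[
(\tfrac13+\beta)H_1+\tfrac12H_2+\tfrac16H_3=\beta H_1-\frac{\varphi_0}{6L}=-\beta H_0 .
\]
All remainders, including that of Lemma~\ref{lem:expand}, are $O(\eps H_0L^{-1/2})$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, all $n>z^2$ and all $F\in\Fs$,
\[
\PP\Big(\hat\mu-\mu>\frac{\sigma z}{\sqrt{n-z^2}}\Big)\le\frac\alpha2,\qquad
\PP\Big(\mu-\hat\mu>\frac{\sigma z}{\sqrt{n-z^2}}\Big)\le\frac\alpha2 .
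\]
\end{theorem}

\begin{proof}
Suppose first that $\eps>\ln^2L$. Since $|N|\le1$, Markov's inequality and Lemma~\ref{lem:chernoff} give
\[
\PP(W+N\ge0)\le eM^n\le\exp\Big\{1-\frac L2+\frac16\sqrt{\frac\eps L}-c\eps\Big\}.
\]
For large $L$ this is at most $e^{-L/2}/(6z)$, which is at most $\bPhi(z)$.

Suppose next that $\eps\le\ln^2L$. Combine \eqref{eq:tilt} with Lemmas~\ref{lem:chernoff} and~\ref{lem:cancel}, and use $1+y\le e^y$. The terms in $m_3$ cancel, leaving
\[
\PP(W+N\ge0)\le\bPhi(z)\exp\{-c\eps+C\eps L^{-1/2}\}.
\]
This is at most $\bPhi(z)$ for large $L$.

Every lower bound that we imposed on $L$ is absolute, so together they define $\alpha_0$. The first claim follows from \eqref{eq:null}. The second follows by replacing $(\X,\xi)$ with $(-\X,-\xi)$, which replaces $\hat\mu$ with $-\hat\mu$.
\end{proof}

The two one-sided statements cannot hold at all levels, whatever estimator is used. For $\delta'\in(\delta,1)$, let $X$ equal $\sigma/\sqrt{\delta'(1-\delta')}$ with probability $\delta'$, and $0$ otherwise. Both $X$ and $-X$ have variance $\sigma^2$, and their means exceed $t$ in absolute value. Considering the all-zero sample shows that, for one of the two, a one-sided error has probability at least $(1-\delta')^n/2$. As $\delta'\downarrow\delta$ and $n\to\infty$, this tends to $e^{-z^2}/2$, which exceeds $\bPhi(z)$ at $z=1$.

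\section{A Bound That Adapts to the Variance}\label{sec:adaptive}

We now allow any $\alpha\in(0,1)$ and let the width depend on the sample. We describe a UCB. A lower bound is obtained by applying it to $-\X$.

\textbf{The induced mean.} Let $(D_0,\dots,D_n)$ be uniformly distributed on the simplex. For a sample $\x$ and an endpoint $s$, put
\[
m(\x;s)=D_0s+\sum_{i=1}^nD_ix_i .
\]
This has the law of the induced mean of \cite{PTL} evaluated at a uniform sample. Let $G_p(\x;s)$ be its $1-p$ quantile, which is Gaffke's bound. It is nondecreasing in $s$. We use the following form of the theorem of Vlassis and Thomas \cite{VT}: if $X_1,\dots,X_n$ are i.i.d.\ with mean $\nu$ and are at most $s$ almost surely, then
\begin{equation}\label{eq:VT}
\PP\big(G_p(\X;s)<\nu\big)\le p\qquad(0<p<1).
\end{equation}

No endpoint is known on $\Fs$. However, if a fraction $v$ of the distribution lies above a threshold, the sample stays below that threshold with probability only $(1-v)^n$. We may therefore relax the level of Gaffke's bound by this factor. In return we must add the largest shift of the mean that the unused variance permits.

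Let $n\ge2$, and choose $\eta\in(0,\alpha/2)$ and $b>0$. Put $\rho=\sigma/\sqrt{n\eta}$, $B=\sigma^2n^{1/4}$ and $J=\lfloor n/2\rfloor$. Define
\begin{gather*}
\widehat V=\frac1J\sum_{j=1}^J\min\Big\{\frac{(X_{2j}-X_{2j-1})^2}2,\,B\Big\}-B\sqrt{\frac{\ln(1/\eta)}{2J}},\\
p(v)=\frac{\alpha-2\eta}{(1-v)^n},\qquad h(v)=\sqrt{v\Big(\frac{\sigma^2}{1-v}-\widehat V\Big)_+}\qquad(0\le v<1).
\end{gather*}

\begin{definition}[Adaptive upper confidence bound]
If $\max_iX_i\le\bar X_n+b$, let
\[
U=\sup_{v:\,p(v)<1}\Big\{G_{p(v)}\big(\X;\bar X_n+b+2\rho\big)+h(v)\Big\}.
\]
Otherwise, let $U=\bar X_n+\rho$.
\end{definition}

\subsection{Guaranteed Coverage}

\begin{theorem}\label{thm:cover}
For all $n\ge2$, $\alpha\in(0,1)$, $\eta\in(0,\alpha/2)$, $b>0$ and $F\in\Fs$, we have $\PP(U<\mu)\le\alpha$.
\end{theorem}

\begin{proof}
Let $s=\mu+b+\rho$ and $v=\PP(X>s)<1$. Let $\nu$ and $V$ be the mean and variance of $X$ given $X\le s$. If $v>0$, the law of total variance gives
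\[
\sigma^2\ge(1-v)V+\frac{1-v}{v}(\mu-\nu)^2 .
\]
Hence $\mu\le\nu+h(v)$ whenever $\widehat V\le V$. This is also true if $v=0$.

Let $\mathcal A=\{\max_iX_i\le s\}$. Given $\mathcal A$, the observations are i.i.d.\ from the conditional law. Consider three events:
\begin{enumerate}
\item $|\bar X_n-\mu|>\rho$. Its probability is at most $\eta$, by Chebyshev's inequality.
\item $\mathcal A$ occurs and $\widehat V>V$. Its probability is at most $\eta$, by Hoeffding's inequality given $\mathcal A$.
\item $\mathcal A$ occurs, and either $p(v)\ge1$ or $G_{p(v)}(\X;s)<\nu$. Its probability is at most $(1-v)^np(v)=\alpha-2\eta$, by \eqref{eq:VT}.
\end{enumerate}
Suppose that none of them occurs. If $\max_iX_i>\bar X_n+b$, then $U=\bar X_n+\rho\ge\mu$. Otherwise $\mathcal A$ occurs and $s\le\bar X_n+b+2\rho$. In that case
\[
U\ge G_{p(v)}(\X;s)+h(v)\ge\nu+h(v)\ge\mu .\qedhere
\]
\end{proof}

\subsection{Width}

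\begin{theorem}\label{thm:width}
Fix $\alpha\in(0,1)$ and $F\in\Fs$ with variance $\tau^2>0$. Choose $\eta_n\to0$ with $\eta_n\ge1/n$, and $b_n\to\infty$ with
\begin{equation}\label{eq:bn}
b_n=o(\sqrt n),\qquad n\,\PP(X-\mu>b_n/2)\to0 .
\end{equation}
Then $\sqrt n\,(U-\bar X_n)\to c_\alpha(\tau)$ in probability.

Every such $F$ admits a sequence $b_n$ with these properties. The single choice $b_n=\sigma\sqrt n/\ln n$ works whenever $\E[X^2\ln^2(2+|X|)]<\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:bn}, the first case in the definition of $U$ applies with probability tending to one. We also have $\widehat V\to\tau^2$ in probability, and $\rho\le\sigma$.

Write $D_i=E_i/\sum_{j=0}^nE_j$ with independent standard exponentials $E_i$. Then
\[
\sqrt n\,\big\{m(\X;\bar X_n+b+2\rho)-\bar X_n\big\}
=\frac{\sum_{i=1}^n(X_i-\bar X_n)(E_i-1)+(b+2\rho)E_0}{n^{-1/2}\sum_{j=0}^nE_j}.
\]
Almost surely, the sample variance tends to $\tau^2$ and $\max_i|X_i-\bar X_n|=o(\sqrt n)$. By Lindeberg's theorem, the conditional law of this ratio given $\X$ tends to $N(0,\tau^2)$. So $\sqrt n(G_p-\bar X_n)\to\tau\bPhi^{-1}(p)$, uniformly for $p$ in compact subsets of $(0,1)$.

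Put $\ell=-n\ln(1-v)$. Then $p(v)=(\alpha-2\eta_n)e^\ell$, so $\ell$ ranges over a bounded set. On this set, $\sqrt n\,h(v)-\sqrt{\ell(\sigma^2-\tau^2)}\to0$ uniformly, in probability. Values of $p(v)$ near $1$ do not affect the limit of the supremum, because $G_p$ is nonincreasing in $p$ and $\tau\bPhi^{-1}(p)\to-\infty$ as $p\to1$. This proves the convergence.

Finite variance implies $n\PP(|X-\mu|>y\sqrt n)\to0$ for each $y>0$. A diagonal argument then provides $b_n$. For the last claim, let $Y=X-\mu$. For large $n$,
\[
\PP(Y>b_n/2)\le\frac{\E[Y^2\ln^2Y;\,Y>b_n/2]}{(b_n/2)^2\ln^2(b_n/2)}=o(1/n).\qedhere
\]
\end{proof}

The constant cannot be lowered, even by a bound designed for one particular $F$.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$. Let $U_n'$ be any sequence of UCBs, possibly randomized, with guaranteed coverage $1-\alpha$ on $\Fs$. For every $F\in\Fs$ with variance $\tau^2>0$ and every $c'<c_\alpha(\tau)$,
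\[
\liminf_{n\to\infty}\PP_F\big(U_n'>\bar X_n+c'/\sqrt n\big)>0 .
\]
\end{theorem}

\begin{proof}
Choose $\ell\in[0,\ln(1/\alpha))$ attaining the maximum in \eqref{eq:c}, and put $\kappa=\sqrt{\ell(\sigma^2-\tau^2)}$. If $\ell=0$, let $F_n=F$. Otherwise, for $n>\ell$, let $F_n$ be the mixture that gives weight $1-\ell/n$ to $F$ and weight $\ell/n$ to the point $\mu+\kappa\sqrt n/\ell$.

The mean of $F_n$ is $\mu+\kappa/\sqrt n$. Its second moment about $\mu$ is at most $\sigma^2$, so $F_n\in\Fs$. Every event has probability under $F_n$ at least $(1-\ell/n)^n$ times its probability under $F$. Coverage at $F_n$ therefore implies
\[
\limsup_n\PP_F\big(U_n'<\mu+\kappa/\sqrt n\big)\le\alpha e^\ell .
\]
By the central limit theorem,
\[
\PP_F\big(\bar X_n+c'/\sqrt n<\mu+\kappa/\sqrt n\big)\to\bPhi\big((c'-\kappa)/\tau\big).
\]
This limit exceeds $\alpha e^\ell$, since $c'<\kappa+\tau\bPhi^{-1}(\alpha e^\ell)$. On the second event but outside the first, $U_n'>\bar X_n+c'/\sqrt n$.
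\end{proof}

\section{Computation}

The estimator $\hat\mu$ needs one draw of $\xi$, which can be generated by rejection from a Cauchy distribution. Equation \eqref{eq:est} is then solved by bisection, with $O(n)$ operations per step.

The bound $U$ needs the quantile function of one induced mean, followed by a search over the scalar $v$. The quantiles can be approximated by Monte Carlo sampling, as in \cite{PTL}. Theorem~\ref{thm:cover} concerns the exact quantiles, so any Monte Carlo error must be accounted for separately.

\section{Relationships with Existing Bounds}

\subsection{Comparison with the Gaussian Interval and Catoni's Interval}

The lower bound in \eqref{eq:sandwich} is classical. We include the short proof.

\begin{theorem}\label{thm:gauss}
For all $n$ and all $\alpha\in(0,1)$, $r_n(\alpha)\ge\sigma z/\sqrt n$.
\end{theorem}

\begin{proof}
Take $F=N(\mu,\sigma^2)$, and give $\mu$ the prior $N(0,s^2)$. The posterior is normal with variance $\sigma_s^2=(n/\sigma^2+1/s^2)^{-1}$. Any interval of half-width $r$ has posterior probability at most $2\Phi(r/\sigma_s)-1$. Guaranteed coverage therefore requires $r\ge\sigma_sz$. Let $s\to\infty$.
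\end{proof}

Since $z^2<2\ln(2/\alpha)$, our half-width is strictly smaller than Catoni's \eqref{eq:catoni} whenever $\alpha\le\alpha_0$ and his is defined. At equal half-widths, his bound on each one-sided error is $e^{-z^2/2}$ and ours is $\bPhi(z)$. The ratio of the two is asymptotic to $\sqrt{2\pi}\,z$.

\subsection{Adaptive Width at Conventional Levels}

If $\tau<\sigma$, then $c_\alpha(\tau)>\tau\bPhi^{-1}(\alpha)$. Indeed, near $\ell=0$ the second term in \eqref{eq:c} grows like $\sqrt\ell$, while the first decreases only linearly. By Theorem~\ref{thm:lower}, the Gaussian endpoint based on the true variance is then unattainable. So the condition $p>2$ in \cite{RM} cannot be weakened to $p=2$.

The Gaussian endpoint based on the known bound $\sigma$ behaves differently.

\begin{theorem}\label{thm:sup}
For $\alpha<1/2$,
\[
\sup_{0<\tau\le\sigma}c_\alpha(\tau)=\sigma\max\Big\{\bPhi^{-1}(\alpha),\sqrt{\ln(1/\alpha)}\Big\}.
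\]
For $\alpha\le0.025$, the right side equals $\sigma\bPhi^{-1}(\alpha)$.
\end{theorem}

\begin{proof}
Put $y=\bPhi^{-1}(\alpha e^\ell)$, which ranges over $(-\infty,\bPhi^{-1}(\alpha)]$. By Cauchy--Schwarz, the supremum over $\tau$ of the expression in \eqref{eq:c} is
\[
\sigma\sqrt{y_+^2+\ell}=\sigma\sqrt{\Gamma(y)+\ln(1/\alpha)},\qquad\Gamma(y)=y_+^2+\ln\bPhi(y).
\]
On $y\le0$, the supremum of $\Gamma$ is $0$. On $y\ge0$, the function $\Gamma$ is convex, because $(\ln\bPhi)''>-1$, and $\Gamma(0)<0$. This proves the first claim.

Finally, $\Gamma(\bPhi^{-1}(0.025))>3.84-3.69>0$. By convexity, $\Gamma$ stays positive to the right of this point.
\end{proof}

For a two-sided $95\%$ interval, use $\alpha=0.025$ on each side, and assume the conditions of Theorem~\ref{thm:width} for both tails. The half-width multiplied by $\sqrt n/\sigma$ then tends to a constant no larger than $1.96$. That constant is $1.96$ at $\tau=\sigma$, about $1.68$ at $\tau=\sigma/2$, and approaches $1.92$ as $\tau\to0$. The corresponding constants for Catoni's and Chebyshev's intervals are $2.72$ and $4.47$.

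These statements about width are limits at a fixed distribution. The coverage in Theorem~\ref{thm:cover} holds at every $n\ge2$.

\end{document}
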